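# ORBITS OF A FOLDING THAT NEVER ENTER THE CLUSTER SET

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of a folding (a nonexpansive piecewise isometry of $R^d$) with a fixed point approach its cluster set, but Lawrence and Spingarn showed that they may never enter it. The starting points for which this happens are shown to form a nowhere dense set when $d\le2$, and to contain a nonempty open set for suitable foldings in every dimension $d\ge3$. In the plane they form a null set if the cluster set is a disc touching the boundary of its fold at just one point. A rate of approach is proved for every folding with a fixed point. It is attained, up to constants, on the open sets constructed.

**Key Words:** folding, nonexpansive mapping, finite termination, reflection method, Diophantine approximation.

## Introduction

Let $q:R^d\to R^d$ be a *folding*: $q$ is nonexpansive, and $R^d$ is a finite union of convex polyhedra on each of which $q$ is an isometry. Assume that $q$ has a fixed point. Its *cluster set* $S$ consists of the cluster points of all the orbits

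$$x,\ q(x),\ q^2(x),\ \dots \tag{0.1}$$

Lawrence and Spingarn [6] proved that the iterates of $(I+q)/2$ eventually behave as though $q$ were an isometry. In [7], summarized in [10], they asked the same question about (0.1). Every orbit approaches $S$, and $q$ is an isometry on $S$, so the issue is whether the orbit is *absorbed* by $S$ in finitely many steps. They characterized the foldings for which

$$N=\{x:\ q^k(x)\notin S\text{ for all }k\}$$

is empty. Their basic example with $N\ne\emptyset$ is an irrational rotation of the plane followed by a fold along a line missing the origin.

That theorem produces a point of $N$. It does not say whether the failure is an accident that a small change of starting point would remove. We show that this depends on the dimension.

If $d\le2$, then $N$ is nowhere dense (Theorem 1). If $S$ is a disc meeting the boundary of its fold in exactly one point, as in the example above, then $N$ also has measure zero (Theorem 2). We leave open whether $N$ is null when there are several points of contact.

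In every dimension $d\ge3$ there are foldings for which $N$ has interior (Theorem 3). One fold is enough. Write points of $R^3$ as $(y,z)$ with $y\in R^2$. Let $q_0$ reflect the points violating $y_1+cz\le1$ across the plane $y_1+cz=1$, let $r$ rotate $y$ through $-\omega$ and change the sign of $z$, and put

$$q=r\circ q_0. \tag{0.2}$$

Suppose that $\omega/2\pi$ is badly approximable and $c$ is large enough. Then for an open set of points $x$, the distance from $q^k(x)$ to $S$ stays between two positive multiples of $k^{-2}$. We also give examples in $R^3$ with any prescribed irrational rotation, and an example in $R^4$ with rational coefficients. Theorem 4 bounds the rate of approach to $S$ for every folding with a fixed point, and shows that these examples attain the bound.

In a rotating frame, our examples are runs of the reflection method of Motzkin and Schoenberg [8] on infinitely many linear inequalities, visited in quasi-periodic order. For finitely many half-spaces with a common interior point, reflections always stop, whatever the order; see Athreya, Burdzy and Duarte [1], and compare [8]. Random sequences of folds of a sphere were studied by Burchard, Chambers and Dranovski [4]. We know of no earlier result on the size of $N$, or on the rate at which (0.1) approaches $S$.

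The needed facts are collected in §I. The plane is treated in §II, the examples in §III, and the rate in §IV.

## I. Background

The *folds* of $q$ are the maximal convex sets on which it is an isometry. Compositions of foldings are foldings. A folding is finite-to-one, preimages of null sets are null, and images of nonempty open sets have interior. For a closed half-space $C$, the *simple fold onto* $C$ is $2\,\mathrm{proj}_C-I$.

We use the following results of Lawrence and Spingarn [10, Theorems 14, 17, 19–21]. Folds are convex polyhedra, and exactly one fold $P$ has a fixed point in its interior. Take that point as origin, and let $i$ be the orthogonal map that agrees with $q$ on $P$. Then $S$ is closed and convex, $q(S)=S\subset P$, and $\mathrm{dist}(q^k(x),S)\to0$ for all $x$. Finally, $N=\emptyset$ if and only if $P=P+W^\perp$, where $W$ is the subspace of periodic points of $i$. In particular, $N=\emptyset$ when $i$ has finite order.

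Let $f=i^{-1}\circ q$, and let $G$ be the closure of $\{i^k:k\ge0\}$, a compact group.

**Lemma 1.** *The fixed point set of $f$ is $P$, and $S=\bigcap_{k\ge0}i^{-k}P=\bigcap_{g\in G}gP$.*

*Proof.* The fixed point set of $f$ is convex and contains $P$, and $q$ is an isometry on it. So it equals $P$. Since $i(S)=S\subset P$, we have $S\subset i^{-k}P$ for all $k$. Conversely, if $i^kx\in P$ for all $k\ge0$, then $q^k(x)=i^kx$, and this sequence clusters at $x$. □

It is convenient to follow $w_k=i^{-k}q^k(x)$, which has the same distance from $S$ as $q^k(x)$ and satisfies

$$w_{k+1}=i^{-k}f(i^kw_k). \tag{1.1}$$

Write $u(\phi)=(\cos\phi,\sin\phi)$ and $\|\phi\|=\mathrm{dist}(\phi,2\pi Z)$. An angle $\alpha$ is *irrational* if $\alpha/2\pi$ is, and *badly approximable* if $\inf_{n\ge1}n\|n\alpha\|>0$. By Dirichlet's theorem, for every real $\nu\ge1$ there is an integer $n$ with

$$1\le n\le\nu,\qquad \|n\alpha\|\le2\pi/\nu. \tag{1.2}$$

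## II. Foldings of the Plane

Let $d\le2$. If $N\neq\emptyset$, then $d=2$, $P\ne R^2$, and $i$ is the rotation through an irrational angle $-\alpha$. We assume this in the proofs below. By Lemma 1, $S$ is the largest disc about $0$ in $P$, and we scale it to be the unit disc. It touches the boundary of $P$ at finitely many points $u(\beta_1),\dots,u(\beta_M)$. Let $H_\phi=\{x:\langle x,u(\phi)\rangle\le1\}$, and let $\sigma_\phi$ be the simple fold onto $H_\phi$.

**Lemma 2.** *On some closed disc $\Delta$ about $0$, of radius strictly between $1$ and $\sqrt2$, we have $f=\sigma_{\beta_M}\circ\dots\circ\sigma_{\beta_1}$.*

*Proof.* Near $b=u(\beta_l)$, the polygon $P$ coincides with $H_{\beta_l}$. Every $x$ near $b$ shares a fold with $b$, so $|f(x)-b|=|x-b|$. Since $f$ is nonexpansive and fixes $P$, it follows that $\langle f(x)-x,v\rangle\ge0$ whenever $\langle v,b\rangle\le0$. Thus $f(x)-x$ is a multiple of $b$, and $f(x)$ is either $x$ or its mirror image in the tangent at $b$. By Lemma 1, $f=\sigma_{\beta_l}$ on a small disc about $b$.

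We may assume that this disc lies in the other half-planes $H_{\beta_j}$. It is mapped into itself by $\sigma_{\beta_l}$, so the asserted formula holds on it. The formula also holds on $P$. The $M$ small discs and $P$ cover a neighborhood of $S$. □

List the angles $\beta_l+m\alpha$ in order of $m=0,1,\dots$, and for each $m$ in order of $l$. Call the list $\phi_0,\phi_1,\dots$, and put $g_j=\sigma_{\phi_{j-1}}\circ\dots\circ\sigma_{\phi_0}$. By (1.1), $w_m=g_{mM}(x)$ for $x\in\Delta$.

Each $\sigma_\phi$ maps $\Delta\cap H_\psi$ into itself. This is clear if $\langle u(\phi),u(\psi)\rangle\ge0$. Otherwise it holds because a reflected point of $\Delta$ lies within distance $1$ of $u(\phi)$. Consequently

$$g_j(\Delta)\subset H_{\phi_0}\cap\dots\cap H_{\phi_{j-1}}. \tag{2.1}$$

For an open arc $I=(a,b)$ of length $\lambda<\pi/2$, the *horn* $\Gamma(I)$ is the set of points of $(H_a\cap H_b)\setminus S$ with polar angle in $I$. Its area is $\tan(\lambda/2)-\lambda/2\le\lambda^3$, and its diameter tends to zero with $\lambda$. For large $j$, the part of the polygon in (2.1) outside $S$ is the union of the horns over the arcs into which $\phi_0,\dots,\phi_{j-1}$ cut the circle.

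**Lemma 3.** *If $\phi\notin I$, then $\sigma_\phi$ fixes $\Gamma(I)$ pointwise. If $\phi\in I$, it maps $\Gamma(I)$ into $S\cup\Gamma((a,\phi))\cup\Gamma((\phi,b))$.*

*Proof.* Let $x\in\Gamma(I)$. If $\phi\notin I$, then $\langle x,u(\phi)\rangle\le\max\{\langle x,u(a)\rangle,\langle x,u(b)\rangle\}\le1$.

If $\phi\in I$, the segment from $x$ to $\sigma_\phi(x)$ stays in $H_a\cap H_b$, and the norm decreases along it. If it ends outside $S$, it lies entirely outside $S$, and so cannot meet the rays at angles $a$ and $b$. Its endpoint also lies in $H_\phi$. □

The next lemma is where we use the fact that the angles come from a rotation.

**Lemma 4.** *Let $I_j$ $(j\ge j_0)$ be nested arcs of length less than $\pi/2$, with $I_j$ one of the arcs cut out by $\phi_0,\dots,\phi_{j-1}$. Let $\psi_1,\psi_2,\dots$ be, in order, those $\phi_j$ that fall in $I_j$, regarded as real numbers in $I_{j_0}$. Then $\sum|\psi_{n+1}-\psi_n|<\infty$.*

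*Proof.* Each $\psi_n$ becomes the left or right endpoint of the next arc. If $\psi_n$ and $\psi_{n+1}$ are on the same side, then $|\psi_{n+1}-\psi_n|$ is the length lost by the arc, and these terms have finite sum. Otherwise we speak of a *switch*, and $|\psi_{n+1}-\psi_n|$ is the length of the new arc. Let $\ell_1>\ell_2>\dots$ be the lengths at the switches. It suffices to show that $\ell_{n+2M}\le\ell_n/2$.

Switches $n,\dots,n+2M$ involve at least $M+1$ left endpoints and $M+1$ right endpoints. So two of the left endpoints have the same $\beta_l$, and likewise two of the right endpoints. Let $\bar m$ be the largest $m$ reached in the list at the last of these switches. Taking differences, we find integers $1\le n_1,n_2\le\bar m$ and numbers $\xi,\xi'>0$ with

$$n_1\alpha\equiv\xi,\qquad n_2\alpha\equiv-\xi'\pmod{2\pi},\qquad \xi+\xi'\le\ell_n-\ell_{n+2M}.$$

For $0\le m\le\bar m$, one of $m+n_1$, $m-n_2$, $m+n_1-n_2$ lies in $[0,\bar m]$. Hence the angles $\beta_1+m\alpha$ $(0\le m\le\bar m)$, all of which have been used, leave no gap longer than $\xi+\xi'$. Therefore $\ell_{n+2M}\le\ell_n-\ell_{n+2M}$. □

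**Theorem 1.** *If $d\le2$ and $q$ is a folding of $R^d$ with a fixed point, then $N$ is nowhere dense.*

*Proof.* We show that the open set $\bigcup_kq^{-k}(\mathrm{int}\,S)$ is dense. Suppose it misses an open disc $U$. Replacing $U$ by a disc inside some $q^k(U)$, we may assume $U\subset\Delta$. Then no $g_j(U)$ meets $\mathrm{int}\,S$.

Let $j$ be large. By (2.1), $g_j(U)$ can meet the rays at angles $\phi_0,\dots,\phi_{j-1}$ only at their points on the unit circle. These points have finitely many preimages, and removing them leaves $U$ connected. So $g_j(U)$ lies in the closure of a single horn $\Gamma(I_j)$. Applying Lemma 3 to a point $x\in U$ with $g_{j+1}(x)\notin S$ shows that $I_{j+1}\subset I_j$. The lengths of these arcs tend to zero, so

$$\mathrm{diam}\ g_j(U)\to0. \tag{2.2}$$

Only the folds $\sigma_{\psi_n}$ of Lemma 4 can move points of the sets $g_j(U)$. Choose $n$ with $\sum_{m\ge n}|\psi_{m+1}-\psi_m|<1$, and let $\psi_n=\phi_j$. Let $\tau_m=u(\psi_m+\pi/2)$. The set $g_j(U)$ contains a segment of some length $\ell>0$ with direction $\tau_n$. Its later images are polygonal paths of length $\ell$.

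The fold $\sigma_{\psi_m}$ preserves the angle that each directed edge makes with $\tau_m$. Replacing $\tau_m$ by $\tau_{m+1}$ changes that angle by at most $|\psi_{m+1}-\psi_m|$. So after the fold $\sigma_{\psi_m}$, every edge makes an angle less than $1$ with $\tau_m$. The ends of the path therefore stay at least $\ell\cos1$ apart, contrary to (2.2). □

To estimate the measure of $N$, we count the ways in which a point can be folded. Call a step a *hit* (written 1) if it moves the point, and a *miss* (written 0) otherwise. A sequence of $L$ steps gives a *word* of length $L$. Although there are $2^L$ words, few occur when the angles advance evenly.

**Lemma 5.** *Let $I=(0,L\lambda+\lambda')$ have length less than $\pi/2$, where $L\geq1$ and $0<\lambda'<\lambda$. Apply $\sigma_\lambda,\sigma_{2\lambda},\dots,\sigma_{L\lambda}$, in this order, to the points of $\Gamma(I)$. For $1\le j\le L$, the points ending in the horn over $((j-1)\lambda,j\lambda)$ have at most $j^2-j+2$ different words. Those ending in the horn over the last arc have at most $L^2-L+2$.*

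*Proof.* Let $u_m=u(m\lambda)$, and let $x_m$ be the point after step $m$. Always $\langle x_{m-1},u_{m-1}\rangle\le1$. Since $u_{m-1}+u_{m+1}=2\cos\lambda\,u_m$, a hit at step $m$ gives

$$\langle x_m,u_{m+1}\rangle=2\cos\lambda-\langle x_{m-1},u_{m-1}\rangle\ge2\cos\lambda-1. \tag{2.3}$$

Suppose steps $m,m+1,m+2$ read 101. By (2.3), used at steps $m+2$ and $m$,

$$\langle x_{m+2},u_{m+3}\rangle=2\cos\lambda-\langle x_m,u_{m+1}\rangle\le1.$$

So the next step is a miss.

Suppose instead they read 100. We have $\sin\lambda\;u_{m+2+r}=\sin((r+1)\lambda)\,u_{m+2}-\sin(r\lambda)\,u_{m+1}$. For $1\le r\le L-m-2$, this and (2.3) give

$$\sin\lambda\,\langle x_m,u_{m+2+r}\rangle\le\sin((r+1)\lambda)-(2\cos\lambda-1)\sin(r\lambda)=\sin(r\lambda)-\sin((r-1)\lambda)\le\sin\lambda.$$

So all later steps are misses.

A nonzero word therefore has the form $0\cdots0\,1\cdots1\,(01)\cdots(01)\,0\cdots0$. It is determined by the first and last positions $s\le t$ of its first run of hits, together with its last hit $m$. Here $m\equiv t\pmod2$.

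Suppose the point ends in the $j$th horn, $1\le j\le L+1$. Then $m\le j$ by Lemma 3. Also $m\ge j-3$. Otherwise every point $x$ of that horn would satisfy $\langle x,u_{m+1}\rangle\le\cos2\lambda<2\cos\lambda-1$, contrary to (2.3).

Thus for $j\le L$ each pair $s\le t\le j$ allows at most two values of $m$, and only one if $t\ge j-1$. Including the zero word, the count is at most

$$1+\tfrac12j(j+1)+\tfrac12(j-2)(j-1)=j^2-j+2.$$

For $j=L+1$ we have $L-2\le m\le L$, so the count for $j=L$ applies. □

**Theorem 2.** *Let $q$ be a folding of $R^2$ with a fixed point. If $S$ is a disc meeting the boundary of $P$ in exactly one point, then $N$ has Lebesgue measure zero.*

*Proof.* Since $N\subset\bigcup_kq^{-k}(N\cap\Delta)$, it suffices to treat $N\cap\Delta$. We may take $\phi_j=j\alpha$. Let $Q_n$ be the denominators of the convergents of $\alpha/2\pi$, and put $\lambda_n=\|Q_n\alpha\|$. For large $n$, $\lambda_{n-1}=L_n\lambda_n+\lambda_{n+1}$ with $L_n$ a positive integer.

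We recall the standard description of the gaps of a rotation (see [9]). At *stage* $n$, after $Q_n+Q_{n-1}$ angles have been used, the arcs are either *long*, of length $\lambda_{n-1}$, or *short*, of length $\lambda_n$. In passing to stage $n+1$, the short arcs receive no new angle and become long. Each long arc receives $L_n$ new angles, at distances $\lambda_n,2\lambda_n,\dots,L_n\lambda_n$ from one end, in this order.

At stage $n$, record for each $x\in N\cap\Delta$ its word and the horn it has reached. There are at most $A_n$ records with a long arc and $B_n$ with a short arc, where we start from the actual numbers at some large stage and, using Lemmas 3 and 5, define

$$A_{n+1}=XA_n+B_n,\qquad B_{n+1}=YA_n.$$

Here $L=L_n$, $X=\sum_{j=1}^L(j^2-j+2)=(L^3+5L)/3$, and $Y=L^2-L+2$. All points with a given record are carried into their horn by one isometry. So the measure of $N\cap\Delta$ is at most

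$$A_n\lambda_{n-1}^3+B_n\lambda_n^3. \tag{2.4}$$

We claim that for $0\le t\le1$,

$$(L+t)^3+\tfrac32(L+t)-\tfrac{11}{10}\left[X(1+\tfrac32t^2)+\tfrac52Yt^3\right]\ge0. \tag{2.5}$$

The coefficients of $t^2$ and $t^3$ are negative, since $X\ge2L$ and $Y\geq2$. So the left side is concave in $t$. Its values at $0$ and $1$ are $(19L^3-10L)/30$ and $(L^3+3L^2+32L-36)/12$, both nonnegative. This proves (2.5).

Put $F_n=\lambda_{n-1}^3+\frac32\lambda_{n-1}\lambda_n^2$ and $V_n=A_nF_n+\frac52B_n\lambda_n^3$. Use (2.5) with $t=\lambda_{n+1}/\lambda_n$, and note that $F_{n+1}\le\frac52\lambda_n^3$. This gives

$$V_{n+1}\le V_n-\tfrac1{11}A_nF_n.$$

Hence $A_nF_n\to0$. Since $B_n\le A_{n+1}$, the bound (2.4) is at most $A_nF_n+A_{n+1}F_{n+1}$, and tends to zero. □

## III. Higher Dimensions

Let $p\ge1$, and let $e_0,\dots,e_p$ be unit vectors in $R^p$ whose convex hull has $0$ in its interior. Let $\alpha$ be irrational, let $\beta_0=0,\beta_1,\dots,\beta_p$ be angles, and let $c\ge1$. In $R^2\times R^p$, let $q_l$ be the simple fold onto

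$$C_l=\{(y,z):\ \langle y,u(\beta_l)\rangle+c\langle z,e_l\rangle\le1\}.$$

Let $i$ rotate $y$ through $-\alpha$ and fix $z$. We study

$$q=i\circ q_p\circ\dots\circ q_0. \tag{3.1}$$

Each actual reflection strictly decreases the norm, so $P=C_0\cap\dots\cap C_p$. Every $z$ has $\langle z,e_l\rangle\ge0$ for some $l$, so Lemma 1 gives $S\subset\{|y|\le1\}$.

We assume that for some $\gamma>0$,

$$\big(1+\max_l|m_l|\big)\,\max_l\|m_l\alpha+\beta_l\|\ge\gamma\qquad\text{for all }m_1,\dots,m_p\in Z, \tag{3.2}$$

where the maxima are over $1\le l\le p$. This says that the $p+1$ progressions $\beta_l+m\alpha$ cannot all visit one short arc in quick succession.

**Lemma 6.** *Condition (3.2) holds in each of the following cases.*

i. *$p=1$, $\alpha=2\omega$, $\beta_1=\omega$, with $\omega$ badly approximable.*

ii. *$p=1$, $\alpha$ is any irrational angle, and $\beta_1$ is suitably chosen.*

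iii. *$p=2$, $\alpha$ is any irrational angle, $\beta_1=\pi$, $\beta_2=\alpha/2$.*

*Proof.* Case (i) follows from $|2m+1|\le2(1+|m|)$.

For every $\alpha$, the set of $\beta$ with $\inf_{m\ne0}|m|\,\|m\alpha+\beta\|>0$ has Hausdorff dimension one [3, Theorem 1]. Any such $\beta\notin2\pi Z$ gives (ii).

For (iii), let $\xi_1=m_1\alpha+\pi-2\pi n_1$ and $\xi_2=(m_2+\frac12)\alpha-2\pi n_2$, with $n_1,n_2$ integers. Then $(2m_2+1)\xi_1-2m_1\xi_2$ is an odd multiple of $\pi$. So (3.2) holds with $\gamma=\pi/4$. □

Split (1.1) into simple folds. Step $k=(p+1)m+l$ is the fold onto $i^{-m}C_l$. It has *type* $l(k)=l$ and angle $\phi_k=\beta_l+m\alpha$. Let $(y_k,z_k)$ be the point before this step, and put

$$Z_k=cz_k,\qquad \eta_k=\langle y_k,u(\phi_k)\rangle-1,\qquad t_k=\max\{0,\ \eta_k+\langle e_{l(k)},Z_k\rangle\}.$$

With $s_k=2c^2t_k/(1+c^2)$, which we call the *length* of the step,

$$Z_{k+1}=Z_k-s_ke_{l(k)},\qquad |y_{k+1}-y_k|=s_k/c^2,\qquad t_k\le s_k\le2t_k. \tag{3.3}$$

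Expanding the square gives, for every $Y\in R^p$,

$$|Z_{k+1}-Y|^2\le|Z_k-Y|^2+2s_k\big(\eta_k+\langle e_{l(k)},Y\rangle\big). \tag{3.4}$$

When $c$ is large, $y$ moves much more slowly than $Z$. We will show that $Z$ never oscillates widely enough to carry $y$ into the unit disc.

Any $p$ of the $e_l$ are linearly independent. So there are $h\ge1$ and vectors $v_0,\dots,v_p$ such that

$$\max_l\langle e_l,Z\rangle\ge|Z|/h\ \text{ for all }Z,\qquad |v_l|\le h,\qquad \langle e_j,v_l\rangle=1\ \ (j\ne l).$$

Put $\varepsilon=1/(2h(16h)^{p+1})$ and $\Lambda=17h/\varepsilon$. Choose $K$, and then $c$, so that

$$K\ge\frac{40\Lambda}{\varepsilon},\qquad \frac{\gamma\sqrt{\varepsilon K}}{8\pi\sqrt{10\Lambda}}\ge\frac{17h^2}{\varepsilon}+3,\qquad c\ge K^2. \tag{3.5}$$

For the next two lemmas, fix a time $a$ at which

$$0<\delta:=|y_a|-1<1/K,\qquad |Z_a|\le R:=K\delta. \tag{3.6}$$

Let $\psi_k\in[0,\pi]$ be the angle between $u(\phi_k)$ and $y_a$. Call step $k\ge a$ *near* if $\psi_k^2\le10\Lambda\delta$, and *far* otherwise. Put $a_0=a$, and let $a_{j+1}$ be the least $k$ such that $[a_j,k]$ contains near steps of all types. These times are finite because $\alpha$ is irrational, and they increase strictly. Each *round* $[a_j,a_{j+1})$ lacks near steps of some type.

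**Lemma 7.** *Let $a\le k\le a_2$. Let $F$ and $L$ be the total lengths of the far and the near steps in $[a,k)$. Then*

i. $|y_k-y_a|\le\delta/K$;

ii. $|Z_k|\le|Z_j|+8h\delta$ *for* $a\le j\le k$;

iii. $2\Lambda\delta F\le R^2-|Z_k|^2+32h\delta R$ *and* $L\le16h^2R+2hF$.

*Proof.* We use induction on $k$. For every earlier step $j\geq a$, (i) puts $\eta_j$ within $\delta$ of $(1+\delta)\cos\psi_j-1$. Since $\psi^2/5\le1-\cos\psi\le\psi^2/2$ on $[0,\pi]$,

$$-\psi_j^2\le\eta_j\le2\delta-\psi_j^2/5. \tag{3.7}$$

Consider a subinterval $[b,b')$ of $[a,k)$ lying in one round. Let $F'$ and $L'$ be its far and near lengths, and let $l$ be a type with no near step in that round.

First take $Y=-2\delta v_l$ in (3.4). The expression in parentheses is at most $0$ for near steps. For far steps it is at most $(2-2\Lambda+2h)\delta\le-\Lambda\delta$. Hence

$$|Z_{b'}-Y|^2+2\Lambda\delta F'\le|Z_b-Y|^2.$$

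In particular $|Z_{b'}|\le|Z_b|+4h\delta$. As there are at most two rounds, this proves (ii), and $|Z_j|\le2R$ throughout $[a,k]$. Expanding the same inequality now gives

$$2\Lambda\delta F'\le|Z_b|^2-|Z_{b'}|^2+16h\delta R.$$

Next take $Y=-2Rv_l$. The expression in parentheses is at most $-R$ for near steps and at most $2hR$ for far steps. So $2RL'\le(4hR)^2+4hRF'$. Adding these estimates over the rounds proves (iii).

By (iii) and (3.5), $F\le KR$ and $F+L\le K^2R=K^3\delta$. So (3.3) gives $|y_k-y_a|\le K^3\delta/c^2\le\delta/K$. □

Lemma 7 would allow $Z$ to grow slowly. The next lemma excludes this. Condition (3.2) forces a stretch of time in which $Z$ hardly moves. After that stretch, any near step that would move $Z$ substantially is anticipated by an earlier step of the same type.

**Lemma 8.** $|Z_{a_2}|\le R-\delta$.

*Proof.* Suppose not. By Lemma 7, the lengths over $[a,a_2)$ satisfy

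$$F\le\varepsilon R,\qquad F+L\le17h^2R, \tag{3.8}$$

and $|Z_k|>R/2$ for $a\le k\le a_2$.

Let $\rho=\frac12\sqrt{\varepsilon R}$. By (1.2) there is $n$ with $1\le n\le2\pi/\rho$ and $\|n\alpha\|\le\rho$. Put $n'=(p+1)n$. Steps $k$ and $k-n'$ have the same type, and their angles differ by at most $\rho$. A near step has $\psi_k\le\rho$ by (3.5). So (3.7) gives

$$\eta_{k-n'}\ge-4\rho^2=-\varepsilon R\qquad\text{if }k\text{ is near and }a+n'\le k\le a_2. \tag{3.9}$$

The interval $[a,a_1]$ contains a near step $(p+1)m_l+l$ of each type $l$. For these steps,

$$\|(m_l-m_0)\alpha+\beta_l\|\le2\sqrt{10\Lambda\delta},\qquad |m_l-m_0|\le\frac{a_1-a+p}{p+1}. \tag{3.10}$$

By (3.2) and (3.5),

$$\frac{a_1-a}{n'}\ge\frac{\gamma}{2n\sqrt{10\Lambda\delta}}-2\ge\frac{17h^2}{\varepsilon}+1.$$

Thus $[a,a_1)$ contains at least $17h^2/\varepsilon$ disjoint intervals of $n'$ steps each. By (3.8), the steps in one of them, say $[b-n',b)$, have total length at most $\varepsilon R$.

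One of the numbers $\langle e_l,Z_b\rangle$ exceeds $R/(2h)=(16h)^{p+1}\varepsilon R$. The other $p$ numbers must miss one of the $p+1$ intervals $(\mu,16h\mu]$, where $\mu=(16h)^j\varepsilon R$ and $0\le j\le p$. Fix such a $\mu$. Every type is then either *low*, meaning $\langle e_l,Z_b\rangle\le\mu$, or *high*, meaning $\langle e_l,Z_b\rangle>16h\mu$. At least one type is high.

Let $k\ge b$ be the first near step of a high type, and let $l$ be its type. Since $b\le a_1$, we have $k\le a_2$. Put $Y=Z_b-2\mu v_l$. A near step $j\in[b,k)$ is of low type, so

$$\eta_j+\langle e_{l(j)},Y\rangle\le2\delta+\mu-2\mu\le0.$$

By (3.4), such a step does not increase the distance to $Y$. The far steps increase that distance by at most $F\le\mu$ altogether. Together with the choice of $b$, this yields

$$|Z_j-Z_b|\le(4h+1)\mu\le5h\mu\qquad(b-n'\le j\le k).$$

Now take $j=k-n'$. The last inequality gives $s_j=|Z_{j+1}-Z_j|\le10h\mu$. But step $j$ has the high type $l$, so by (3.3) and (3.9),

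$$s_j\ge\eta_j+\langle e_l,Z_j\rangle>-\mu+16h\mu-5h\mu\ge10h\mu.$$

This is a contradiction. □

**Theorem 3.** *Let $q$ be the folding (3.1), with $\alpha$ irrational and with (3.2) and (3.5) in force. Then $N$ contains the nonempty open set*

$$\Omega=\{(y,z):\ c|z|<K(|y|-1),\ \ |(y,z)|<1+1/K\}.$$

*In particular, $N$ has interior for each of the following:*

i. *the folding (0.2) of $R^3$, if $\omega$ is badly approximable and $c$ is sufficiently large;*

ii. *some folding of $R^3$ whose isometry $i$ is the rotation about an axis through any prescribed irrational angle;*

iii. *some folding of $R^4$ whose affine pieces have rational coefficients;*

iv. *some folding of $R^d$, for every $d\ge3$.*

*Proof.* For a starting point in $\Omega$, (3.6) holds at $a=0$. Suppose it holds at time $a$. By Lemma 7(i),

$$|y_k|-1\ge(1-1/K)\delta>0\qquad(a\le k\le a_2). \tag{3.11}$$

Lemma 8 gives $|Z_{a_2}|\le(K-1)\delta\le K(|y_{a_2}|-1)$. No step increases $|(y,z)|$, so $|y_{a_2}|-1<1/K$. Thus (3.6) holds again at time $a_2$. By induction $|y_k|>1$ for all $k$, and the orbit never enters $S$.

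For (i), the square of (0.2) is $r^2\circ(r^{-1}q_0r)\circ q_0$. This is (3.1) with $e_0=1$, $e_1=-1$ and the data of Lemma 6(i). By Lemma 1, both mappings have the cluster set $\{|y|+c|z|\le1\}$, so they have the same $N$.

Statement (ii) follows from Lemma 6(ii).

For (iii), use Lemma 6(iii) with $u(\alpha/2)=(\frac35,\frac45)$, $e_0=(1,0)$, $e_1=(0,1)$, $e_2=(-\frac35,-\frac45)$, and a large integer $c$. The angle $\alpha$ is irrational because $(3+4\sqrt{-1})/5$ is not a root of unity.

For (iv), take the product of (i) with the identity on $R^{d-3}$. □

## IV. Convergence Rate

Let $q$ again be any folding of $R^d$ with a fixed point. Let $T(\rho)$ be the least $T$ such that every element of $G$ is within $\rho$, in operator norm, of one of $I,i,\dots,i^{T-1}$. Put

$$\Theta(J)=\sum_{j=1}^JT(2^{-j}).$$

We will see that a constant multiple of $\Theta(J)$ iterations brings an orbit within $O(4^{-J})$ of $S$, and that the examples of §III need that many.

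We may assume $P\ne R^d$. Fix $x$, and let $w_k$ be as in (1.1). Each map in (1.1) is nonexpansive and fixes $S$, which contains a ball of some radius $r_0>0$ about $0$. Comparing the distances of $w_k$ and $w_{k+1}$ to the points of this ball gives the usual estimate for Fejér monotone sequences (cf. [2, Chapter 5]):

$$2r_0|w_{k+1}-w_k|\le|w_k|^2-|w_{k+1}|^2. \tag{4.1}$$

So $w_k$ converges to some $w_\infty\in S$. The distance to each point of $S$ is nonincreasing, so $|w_k-w_\infty|\le2\,\mathrm{dist}(w_k,S)$. Hence the nonincreasing sequence $E_k=|w_k|^2-|w_\infty|^2$ satisfies

$$2r_0\,\mathrm{dist}(w_k,S)\le E_k\le4|x|\,\mathrm{dist}(w_k,S). \tag{4.2}$$

**Lemma 9.** *There is $C\ge1$, depending only on $q$ and $x$, such that for all $k$ and all $\rho>0$,*

$$E_k\le C\,(E_k-E_{k+T(\rho)})+C\rho^2.$$

*Proof.* Write $P=\{w:\langle b_l,w\rangle\le1\text{ for all }l\}$, with finitely many $b_l$. Let $\mu=\langle b_l,gw_k\rangle$ be maximal over all $l$ and all $g\in G$. If $\mu\le1$, then $w_k\in S$ and $E_k=0$. Otherwise $w_k/\mu\in S$, and

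$$\mathrm{dist}(w_k,S)\le|x|(\mu-1).$$

Choose $m\in[k,k+T(\rho))$ with $i^m$ within $\rho$ of $g$, and put $v=i^mg^{-1}\in G$. The operator $v+v^{-1}-2I=-(v-I)^T(v-I)$ has norm at most $\rho^2$. Also $\langle b_l,v^{-1}gw_k\rangle\le\mu$. Therefore $\langle b_l,i^mw_k\rangle\ge\mu-\rho^2|b_l||x|$, and

$$\mu-1\le|b_l|\big(|w_k-w_m|+\mathrm{dist}(i^mw_m,P)+\rho^2|x|\big).$$

On the ball $|w|\le|x|$ we have $\mathrm{dist}(w,P)\le C'|f(w)-w|$ for some $C'$. On a fold that meets $P$, this follows from Hoffman's theorem [5]: the distance to the solution set of a consistent system of linear inequalities is at most a constant times the residual. On the other folds it follows by compactness.

So $\mathrm{dist}(i^mw_m,P)\le C'|w_{m+1}-w_m|$. By (4.1), both this quantity and $|w_k-w_m|$ are at most a constant times $E_k-E_{k+T(\rho)}$. Now apply (4.2). □

For the lower bound we need to know how long a round lasts.

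**Lemma 10.** *In the setting of Lemmas 7 and 8,*

$$a_1-a\ge\frac{\gamma}{4\pi}\,T\!\left(\frac{12\pi\sqrt{10\Lambda\delta}}{\gamma}\right).$$

*Proof.* Let $\tau=a_1-a$, $\ell=2\sqrt{10\Lambda\delta}$ and $\nu=4\pi\tau/\gamma$. Since (3.2) forces $\gamma\le\pi$, we have $\nu\ge1$. By (1.2), there are coprime integers $Q,Q'$ with $1\le Q\le\nu$ and $|Q\alpha-2\pi Q'|\le2\pi/\nu$.

In (3.10) we have $|m_l-m_0|\le\tau$. Write $m_l-m_0=j_lQ+n_l$ with $|n_l|<Q$ and $|j_l|\le\tau/Q$. Then

$$\|n_l\alpha+\beta_l\|\le\ell+\gamma/(2Q).$$

So (3.2) gives $\gamma\le Q\ell+\gamma/2$, that is, $Q\ge\gamma/(2\ell)$.

For $0\le m<Q$, the angle $m\alpha$ is within $2\pi/Q$ of $2\pi mQ'/Q$. So every angle is within $3\pi/Q\le6\pi\ell/\gamma$ of one of these $m\alpha$. Hence $T(6\pi\ell/\gamma)\le Q\le\nu$. □

**Theorem 4.** *Let $q$ be a folding of $R^d$ with a fixed point. For every $x$ there is $C$ such that, for all $J\ge1$,*

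$$\mathrm{dist}(q^k(x),S)\le C4^{-J}\qquad\text{whenever }k\ge C\,\Theta(J). \tag{4.3}$$

*If $q$ is the folding (3.1) under the hypotheses of Theorem 3 and $x\in\Omega$, there is also $\kappa>0$ such that, for all $J\ge1$,*

$$\mathrm{dist}(q^k(x),S)\ge\kappa4^{-J}\qquad\text{whenever }k\le\kappa\,\Theta(J). \tag{4.4}$$

*Proof.* Enlarge the constant of Lemma 9 so that $E_0\le2C$. Whenever $E_k\ge2C\rho^2$, that lemma gives

$$E_{k+T(\rho)}\le\big(1-\tfrac1{2C}\big)E_k.$$

So a fixed number of blocks of $T(2^{-j})$ iterations reduces the bound on $E_k$ from $2C4^{-(j-1)}$ to $2C4^{-j}$. Summing over $j$ and using (4.2) proves (4.3), with a larger $C$.

For (4.4), divide the steps into the successive *cycles* $[a,a_2)$ used in the proof of Theorem 3. Let $\delta_n$ be the value of $\delta$ in cycle $n=0,1,\dots$, and put $\rho_n=12\pi\sqrt{10\Lambda\delta_n}/\gamma$. Then $\rho_n\to0$, because the orbit approaches $S$. Also $\rho_{n+1}>\rho_n/2$, by (3.11).

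Choose $j_0\ge1$ with $2^{-j_0}<\rho_0$. For $j\ge j_0$, let $n_j$ be the first $n$ with $\rho_n\le2^{-j}$. Then $\rho_{n_j}>2^{-j-1}$, so the $n_j$ are distinct. By Lemma 10, cycle $n_j$ has at least $\gamma T(2^{-j})/4\pi$ steps.

Let $J\ge j_0$. Since $T(2^{-j})$ is nondecreasing in $j$, at least $\gamma\Theta(J)/(4\pi j_0)$ steps are taken before cycle $n_J$ ends. Up to that time $\rho_n>2^{-J-1}$, so (3.11) keeps $|y|-1$ above a fixed positive multiple of $4^{-J}$. One iteration of $q$ consists of $p+1$ steps, and $S\subset\{|y|\le1\}$. This proves (4.4) for $J\ge j_0$. The finitely many remaining values of $J$ are covered by decreasing $\kappa$. □

When $i$ is a rotation through a badly approximable angle, $T(\rho)$ is of order $1/\rho$, and $\Theta(J)$ is of order $2^J$. Apply Theorem 4 to the square of (0.2), and recall that $\mathrm{dist}(q^k(x),S)$ is nonincreasing. Under the hypotheses of Theorem 3(i), this distance therefore lies between two positive multiples of $k^{-2}$ for all $k\ge1$ and every $x\in\Omega$, with multiples depending on $x$.
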